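# The best possible bounds for MLE deviation in natural terms: one observation and subgaussian samples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

*We study the largest probability of MLE deviation that is compatible with given bounds on the natural function, the natural distance and the Kullback–Leibler divergence. For one observation, a regular natural function and integrable metric entropy, we describe this probability asymptotically by a smoothed covering number. On convex bodies this gives the exact constant, and shows that the power factor in the Ostrovsky–Rogover bound cannot be lowered. In the subgaussian case, for every compact metric space and every sample size, we express the second term of the exponent through majorizing measures, up to absolute constants and an additive logarithm.*

## 1. Introduction. Notations. Statement of problem.

Let $(T,d)$ be a compact metric space with closed balls $B(t,\varepsilon)$, covering numbers $N(\varepsilon)$ and entropy $H=\log N$. Put $\Theta=T\cup\{\theta_0\}$, where $\theta_0$ is an additional isolated point. Here $\theta_0$ is the true parameter, and $T$ stands for the parameters far from it.

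A *model* is a family of pairwise different, strictly positive probability densities $f(x,\theta)$, continuous in $\theta\in\Theta$. For an observation $X$ with density $f(\cdot,\theta_0)$ we write
$$L(\theta)=\log\frac{f(X,\theta)}{f(X,\theta_0)},\qquad h(\theta)=-{\bf E}L(\theta),\qquad L^0=L+h .$$
The maximum likelihood estimator (MLE) from $n$ independent observations is $\hat\theta_n$.

Fix an even convex function $\phi$, with Legendre transform $\phi^*$. A centered random field $\xi$ on $T$ with continuous paths is *admissible* if, for all real $\lambda$ and all $s,t\in T$,
$${\bf E}e^{\lambda\xi(t)}\le e^{\phi(\lambda)},\qquad {\bf E}e^{\lambda(\xi(s)-\xi(t))}\le e^{\phi(\lambda d(s,t))}. \tag{1.1}$$
A model has *level* $w>0$ if, for some $\sigma>0$, the field $L^0/\sigma$ is admissible and $h\ge\sigma w$ on $T$. Define
$$W_n(u)=\sup\{{\bf P}(\hat\theta_n\in T):\ \text{the model has level } u/\sqrt n\},$$
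$$Q_n(u)=\sup\{{\bf P}(\max_T S_n\ge u):\ \xi\text{ is admissible}\},\qquad S_n=n^{-1/2}\sum_{i\le n}\xi_i,$$
where the $\xi_i$ are independent copies of $\xi$. Thus $W_n(u)$ is the best bound for the MLE deviation that uses only these data.

Ostrovsky and Rogover [1, Theorem 4.1 and (3.21)] give the estimate
$$W_1(u)\le Q_1(u)\le\inf_{0<\delta<1}\exp\Big[(1-\delta)\sum_{j\ge1}\delta^{j-1}H(\delta^j)-\phi^*((1-\delta)u)\Big]. \tag{1.2}$$
It is finite exactly when
$$\int_0^1H(\varepsilon)\,d\varepsilon<\infty. \tag{1.3}$$
If $N(\varepsilon)=O(\varepsilon^{-\kappa})$, it becomes, for large $u$ [1, (3.23)],
$$Q_1(u)\le C\,\pi(u)^\kappa e^{-\phi^*(u)},\qquad \pi(u)=u\,(\phi^*)'(u). \tag{1.4}$$
They observe that the leading exponential term is exact.

**We ask how far the remaining factor, which carries all the geometry of $T$, can be reduced.**

There is reason to expect a large gain. For $\phi(\lambda)=\lambda^2/2$ the factor in (1.4) is $u^{2\kappa}$, whereas for Gaussian fields $u^{\kappa-1}$ suffices [7], [8]. Our answers are as follows.

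* **One observation.** Under (1.3) and the regularity condition (2.1), the best factor is a smoothed covering number of $T$ at scale $(1+o(1))/\pi(u)$ (Theorem 4.1). For convex bodies with a power of the Euclidean distance, (1.4) has the correct order, and we find the asymptotic constant (Theorem 5.1).
* **Samples, with $\phi(\lambda)=\lambda^2/2$.** The field $S_n$ is again admissible, so (1.2) gives the same bound for all $n$. This can be improved. Theorem 6.1 gives upper and lower bounds through one functional of $T$, $n$ and $u$, with no entropy condition.
* **Power entropy.** In the same subgaussian case, if $H(\varepsilon)\asymp\varepsilon^{-\alpha}$ with $0<\alpha<2$, the second term of the exponent has three different regimes (Example 7.1). Borell's inequality extends to all admissible fields, with a common shift, if and only if $H(\varepsilon)=O(1/\varepsilon)$ (Example 7.2).

Upper bounds of the type (1.2) are treated at length in [2]. The generic chaining inequalities of [3], [4] allow a constant factor in the leading term of the exponent, so they do not see the term studied here. Related upper bounds for the MLE are in [5], [6].

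The closest sharp results concern narrower classes of fields. Talagrand [8] treats Gaussian fields and bounded empirical processes. Vitale [9] relates Gaussian tails to the Wills functional, and Mourtada [10] finds the logarithm of that functional up to constants; this is the Gaussian counterpart of Theorem 6.1. We know of no earlier matching lower bounds for the class (1.1) or for the MLE.

Section 2 contains the conditions and a converse to the key inequality of [1]. Section 3 collects the tools. Sections 4, 5 and 6 treat one observation, finite dimension and samples. Section 7 gives examples.

The letters $c,C$ denote positive constants that may change from line to line. In Sections 3 and 6 they are absolute.

## 2. Conditions. The key inequality and its converse.

We assume that $\phi$ is even, convex and continuously differentiable on $\mathbb R$, that $\phi(0)=0$, and that for some $b\in(0,1]$
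$$\liminf_{\lambda\to0}\frac{\phi(\lambda)}{\lambda^2}>0,\qquad \frac{\phi'(\lambda)}{\lambda^b}\ \text{ is nondecreasing on }(0,\infty). \tag{2.1}$$
Examples are $\lambda^2/2$, $\cosh\lambda-1$, and $(1+\lambda^2)^{q/2}-1$ with $q>1$.

Let $\lambda_u$ solve $\phi'(\lambda)=u$, so that $\pi(u)=u\lambda_u$. By convexity,
$$\phi^*((1+x)u)\ge\phi^*(u)+x\pi(u),\qquad x\ge0. \tag{2.2}$$
For $0\le\vartheta\le1$, condition (2.1) and the inequality $1-y^b\ge b(1-y)$ give
$$\phi(\vartheta\lambda_u)-\vartheta\lambda_uu+\phi^*(u)=\lambda_u\int_\vartheta^1\big(u-\phi'(y\lambda_u)\big)dy\ge\frac b2\,\pi(u)(1-\vartheta)^2. \tag{2.3}$$
In particular $\phi^*(u)\ge b\pi(u)/2$, and $\phi^*(u)/u\to\infty$.

We say that a field *separates points* if ${\bf P}(\xi(s)\ne\xi(t))>0$ whenever $s\ne t$.

**Lemma 2.1.** *Always $W_n(u)\le Q_n(u)$. Conversely, put $w=u/\sqrt n$. Suppose that $\xi$ is admissible, separates points, and for some $\sigma>0$ satisfies*
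$${\bf E}e^{\sigma\xi(t)}=e^{\sigma w}\quad\text{for all }t\in T. \tag{2.4}$$
*Then $W_n(u)\ge{\bf P}(\max_TS_n>u)$.*

**Proof.** If $\hat\theta_n\in T$, the log-likelihood ratio of the sample is nonnegative somewhere on $T$. Hence $\max_TS_n\ge u$ for $\xi=L^0/\sigma$. This is the key inequality of [1]. It remains valid if $\Theta$ contains further points.

For the converse, take the densities $f(\cdot,\theta_0)=1$ and $f(\cdot,t)=e^{\sigma(\xi(t)-w)}$ with respect to the law of $\xi$. They form a model with $L^0=\sigma\xi$ and $h=\sigma w$ on $T$. If $\max_TS_n>u$, every maximizer of the likelihood lies in $T$. ∎

## 3. Auxiliary facts.

**A. Smoothed covering numbers.**

Throughout, $\mu$ denotes a probability measure on $T$. For $r>0$ define $\mathcal N(r)$ by
$$\frac1{\mathcal N(r)}=\max_\mu\min_t\int e^{-rd(s,t)}\mu(ds)=\min_\mu\max_t\int e^{-rd(s,t)}\mu(ds). \tag{3.1}$$
The two expressions agree by the minimax theorem, since the kernel is continuous and symmetric. When some $\mu$ makes the integral constant in $t$, the number $\mathcal N(r)$ is the total mass of a weighting of $(T,rd)$, which is Leinster's notion of magnitude [11].

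The function $\mathcal N$ is nondecreasing. The uniform measure on a minimal net shows that $1\le\mathcal N(r)\le N(\delta)e^{r\delta}$. Condition (1.3) implies $H(\delta)=o(1/\delta)$. Taking for $\delta$ a small multiple of $r^{-1/2}$, we get under (1.3)
$$\log\mathcal N(r)=o(\sqrt r),\qquad r\to\infty. \tag{3.2}$$

**B. Lipschitz fields with a large maximum.**

Put $\ell_\mu(t,\varepsilon)=-\log\mu(B(t,\varepsilon))$. For $k\in\mathbb N\cup\{\infty\}$ let
$$I_k(\delta)=\inf_\mu\sup_t\int_0^\delta\sqrt{k\wedge\ell_\mu(t,\varepsilon)}\,d\varepsilon .$$
Call a field $Y$ *simple* if it has finitely many possible paths, all of them 1-Lipschitz, and $-Y$ has the same law as $Y$. For finite $k$, let $\Sigma_kY$ be the sum of $k$ independent copies of $Y$, divided by $\sqrt k$. Let $\Sigma_\infty Y$ be the centered Gaussian field with the covariance of $Y$.

**Lemma 3.1.** *Let $F_k(\delta)$ be the supremum of ${\bf E}\max_T\Sigma_kY$ over simple fields with $|Y|\le\delta$. Then $I_k(\delta)\le C(F_k(\delta)+\delta)$.*

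**Proof.** We use Talagrand's greedy partitioning [12], in the labelled form presented in [13].

Replace $d$ by $d\wedge\delta$, which does not change $I_k(\delta)$. For nonempty $A\subset T$, let $F(A)\ge0$ be the supremum of ${\bf E}\sup_A\Sigma_kY$ over simple fields on $A$. Subtracting from $Y$ its value at a fixed point does not change this expectation. Hence $F(T)\le F_k(\delta)$, and we may assume that $F(T)$ is finite.

The functional $F$ is monotone in $A$. Indeed, real Lipschitz functions extend with the same constant, and an independent random sign restores symmetry.

Suppose that $t_1,\dots,t_i$ have mutual distances greater than $a$, and that $t_l\in C_l\subset B(t_l,a/8)$. We claim that
$$F\Big(\bigcup_{l\le i}C_l\Big)\ge ca\sqrt{k\wedge\log i}+\min_{l\le i}F(C_l). \tag{3.3}$$
Take nearly optimal simple fields $Y^{(l)}$ on $C_l$ that vanish at $t_l$, and random signs $\zeta_l$, all independent. Put $Y=Y^{(l)}+a\zeta_l/4$ on $C_l$. Then $|Y|\le3a/8$, while different sets $C_l$ are at least $3a/4$ apart. So $Y$ is simple.

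Choose $l$ to maximize $\Sigma_k\zeta_l$. This choice is independent of the fields $\Sigma_kY^{(l)}$. The standard lower estimates for binomial and normal tails give ${\bf E}\max_{l\le i}\Sigma_k\zeta_l\ge c\sqrt{k\wedge\log i}$, and (3.3) follows.

Let $a_j=16^{-j}\delta$. We construct nested partitions, starting with $\{T\}$ in generation $0$. To split a cell $A$ of generation $j-1$, put $D_1=A$. While $D_i$ is nonempty, choose $t_i\in D_i$ maximizing $F(D_i\cap B(t,a_j/8))$ over $t\in D_i$, up to an error $a_j$. Make $D_i\cap B(t_i,a_j)$ a new cell with label $i$, and remove it to obtain $D_{i+1}$. The procedure stops by compactness.

Let $A_j(t)$ be the cell of generation $j$ containing $t$, and $i_j(t)$ its label. The cell $A_{j+1}(t)$ has diameter at most $a_j/8$. It is therefore contained in $D_l\cap B(t,a_j/8)$ for every $l\le i_j(t)$. Applying (3.3) to $C_l=D_l\cap B(t_l,a_j/8)$ gives
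$$F(A_{j-1}(t))\ge ca_j\sqrt{k\wedge\log i_j(t)}+F(A_{j+1}(t))-a_j .$$
Summing over $j\ge 1$, we obtain $\sum_ja_j\sqrt{k\wedge\log i_j(t)}\le C(F(T)+\delta)$.

In each cell with successive labels $i_1,\dots,i_j$, where $j\ge1$, place an atom of mass $\prod_{l\le j}(4i_l^2)^{-1}$. The total mass is at most one; complete it to a probability measure $\mu$. Then $\ell_\mu(t,2a_j)\le\sum_{l\le j}\log(4i_l(t)^2)$. Since $y\mapsto\sqrt{k\wedge y}$ is subadditive,
$$\int_0^\delta\sqrt{k\wedge\ell_\mu(t,\varepsilon)}\,d\varepsilon\le\sum_{j\ge1}2a_{j-1}\sum_{l\le j}\sqrt{k\wedge\log(4i_l(t)^2)}\le C(F(T)+\delta).\qquad∎$$

**C. The maximum over a small set.**

In this subsection $\phi(\lambda)=\lambda^2/2$. We write $\|Z\|$ for the least $\tau\ge0$ such that ${\bf E}e^{\lambda Z}\le e^{\lambda^2\tau^2/2}$ for all real $\lambda$. This is a norm. Given $n$ and $u$, put
$$w=\frac u{\sqrt n},\qquad \psi(y)=u\sqrt y+uw\sqrt{y\wedge n}. \tag{3.4}$$
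The function $\psi$ is concave, strictly increasing and subadditive. It satisfies $\psi(Ky)\le\sqrt K\psi(y)$ for $K\ge1$.

**Lemma 3.2.** *Let $\xi$ be admissible and let $A\subset T$ be closed, with diameter at most $\delta$. Suppose that $z\ge1$ and $\delta\psi(z)\le4z$. Then for every $\mu$,*
$${\bf P}(\max_AS_n\ge u)\le\exp\Big(-\frac{u^2}2+Cz+C\sup_{t\in A}\int_0^\delta\psi(\ell_\mu(t,\varepsilon))\,d\varepsilon\Big).$$

**Proof.** Denote the last supremum by $I$, and assume that it is finite.

**1.** The function $m(t)={\bf E}e^{w\xi(t)}$ is continuous by uniform integrability, and $1\le m\le e^{w^2/2}$. Let $t_0$ maximize $m$ on $A$. Apply the Cramér transform with density $e^{w\xi(t_0)}/m(t_0)$ to each summand, and mark the new law by a tilde. For $t\in A$, Jensen's inequality gives
$$w\,\tilde{\bf E}(\xi(t)-\xi(t_0))\le\log\frac{m(t)}{m(t_0)}\le0 .$$
So the drift created by the transform may be discarded. With $V=u(S_n-\tilde{\bf E}S_n)$ we have
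$${\bf E}\exp(u\max_AS_n)\le e^{u^2/2}\,\tilde{\bf E}\exp\big(\max_{t\in A}(V(t)-V(t_0))\big). \tag{3.5}$$

**2.** For any distinct $s,t\in T$, put $Z=(\xi(s)-\xi(t))/d(s,t)$. The triangle inequality for $\|\cdot\|$ gives $\tilde{\bf E}e^{xZ}\le e^{(w+|x|)^2/2}$. Chernoff's bound with $|x|=w+y$ then yields
$$\tilde{\bf P}(|Z|>2w+y)\le2e^{-y^2/2},\qquad y\ge0.$$
Thus $Z$ is the sum of a variable bounded by $2w$ and a variable with this subgaussian tail. The centered normalized sum of the bounded parts obeys Hoeffding's inequality, and its modulus never exceeds $4w\sqrt n$. The centered normalized sum of the other parts has subgaussian norm at most $C$. Hence, for an absolute constant $K$,
$$\tilde{\bf P}\big(|V(s)-V(t)|>Kd(s,t)\psi(y)\big)\le4e^{-2y},\qquad y>0. \tag{3.6}$$

**3.** We use the averaging method of Garsia, Rodemich and Rumsey [14]. The function $\Psi=\exp\circ\,\psi^{-1}$ is convex and increasing. With the convention $0/0=0$, put
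$$\Xi=\iint\Psi\Big(\frac{|V(s)-V(t)|}{Kd(s,t)}\Big)\mu(ds)\mu(dt).$$
Then $\Xi\ge1$, and $\tilde{\bf E}\,\Xi\le5$ by (3.6).

Suppose that all distances between points of two balls $B,B'$ are at most $r$. By Jensen's inequality, the $\mu$-averages of $V$ over these balls differ by at most
$$Kr\,\psi\Big(\log\frac{\Xi}{\mu(B)\mu(B')}\Big).$$
Apply this to the consecutive balls $B(t,2^{-j}\delta)$, $j\ge0$, to the same balls around $t_0$, and to the pair $B(t,\delta)$, $B(t_0,\delta)$. Continuity of $V$ and subadditivity of $\psi$ give
$$\max_{t\in A}|V(t)-V(t_0)|\le CI+C\delta\psi(\log\Xi).$$
Since $\delta\psi(y)\le4z+4\sqrt{zy}$, the last term is at most $\log\Xi+C'z$. Insert this in (3.5) and apply Markov's inequality. ∎

## 4. Main result for one observation.

**Theorem 4.1.** *Assume (1.3) and (2.1). For every $\varepsilon\in(0,1)$ and all sufficiently large $u$,*
$$(1-\varepsilon)\,\mathcal N\big((1-\varepsilon)\pi(u)\big)\le e^{\phi^*(u)}W_1(u)\le e^{\phi^*(u)}Q_1(u)\le(1+\varepsilon)\,\mathcal N\big((1+\varepsilon)\pi(u)\big).$$

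**Proof.** All limits are taken as $u\to\infty$ with $\varepsilon$ fixed.

**A. Upper bound.**

Write $\lambda=\lambda_u$ and $\pi=\pi(u)$. Fix $\eta>0$, put $\delta_j=2^{-j}\eta/\pi$, and let $T_j$ be a minimal $\delta_j$-net. By (1.1) and (2.2),
$${\bf P}\big(|\xi(s)-\xi(t)|>(1+x)u\,d(s,t)\big)\le2e^{-\phi^*(u)-x\pi}.$$
Let $E$ be the union of these events over

* all pairs in $T_0$, with $x=\varepsilon$;
* all pairs in $T_j\times T_{j-1}$, $j\ge1$, with $x=j+2H(\delta_j)/\pi$.

Since $H(\delta_0)=o(\pi)$, we have, uniformly over admissible fields,
$$e^{\phi^*(u)}{\bf P}(E)\le2e^{2H(\delta_0)-\varepsilon\pi}+2\sum_{j\ge1}e^{-j\pi}=o(1).$$

For $t\in T$, let $t_j$ be a nearest point of $T_j$. Then $d(t_j,t_{j-1})\le3\delta_j$. Outside $E$,
$$\lambda|\xi(t)-\xi(t_0)|\le\sum_{j\ge1}3\delta_j\big((1+j)\pi+2H(\delta_j)\big)\le9\eta+12\int_0^{\delta_1}H(y)\,dy .$$
By (1.3) this is at most $10\eta$ for large $u$. Therefore, outside $E$,
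$$\lambda|\xi(s)-\xi(t)|\le(1+\varepsilon)\pi\,d(s,t)+24\eta\qquad\text{for all }s,t\in T.$$

Let $\mu$ attain the first expression in (3.1) for $r=(1+\varepsilon)\pi$. If $E$ fails and $\xi(t)\ge u$ at some point $t$, then
$$\int e^{\lambda\xi(s)}\mu(ds)\ge e^{\lambda u-24\eta}/\mathcal N(r).$$
The left side has expectation at most $e^{\phi(\lambda)}$. Hence $e^{\phi^*(u)}Q_1(u)\le e^{24\eta}\mathcal N(r)+o(1)$. Since $\mathcal N\ge1$, it remains to take $\eta$ small.

**B. Lower bound.**

**1. The field.** We may assume that $\varepsilon<1/4$. Choose $v>u$ with $\phi^*(v)\le\phi^*(u)+\varepsilon$. From now on put
$$\lambda=\lambda_v,\qquad\pi=\pi(v),\qquad p=e^{-\phi^*(v)},\qquad r=(1-\varepsilon)\pi,\qquad\mathcal N=\mathcal N(r).$$
By (2.3) and (3.2), $\log\mathcal N=o(\sqrt\pi)=o(\phi^*(v))$. In particular $p\mathcal N\to0$.

Take the minimizing measure in (3.1) and mix in a small amount of a measure with full support. This gives a measure $\mu$ with full support such that
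$$\int e^{-rd(t,\tau)}\mu(d\tau)\le(1+\varepsilon)/\mathcal N\qquad\text{for all }t. \tag{4.1}$$

Let $E_1,E_2$ be disjoint events with probabilities $2(1-3\varepsilon)p\mathcal N$ and $2\varepsilon p$. Let $\tau$ have law $\mu$ and let $\zeta$ be a random sign, independent of each other and of these events. Fix $\sigma\ge1$ with $\sigma(v-u)\ge\log(1/(\varepsilon p))$. Define $\xi=\zeta Z$, where
$$Z(t)=\begin{cases}(u+1/\sigma)\,\big(1-(1-\varepsilon)d(t,\tau)\big)_+&\text{on }E_1,\\ y(t)&\text{on }E_2,\\0&\text{otherwise.}\end{cases}$$
The cone on $E_1$ produces the deviation. The deterministic function $y\ge0$ is chosen so that (2.4) holds with $w=u$:
$$2\varepsilon p\cosh(\sigma y(t))=e^{\sigma u}(1-R(t)),\qquad R(t)=e^{-\sigma u}\,{\bf E}[\cosh(\sigma Z(t));E_2^c].$$
For large $u$ we have $R\le e\,{\bf P}(E_1)+e^{-\sigma u}\le1/10$. So $y$ exists, and the choice of $\sigma$ gives $u\le y\le v$ and $u+1/\sigma\le v$.

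The function $\log R$ is $\sigma v$-Lipschitz. Since $R\le1/10$, the function $\log(1-R)$ is $(\sigma v/9)$-Lipschitz. As $\tanh(\sigma y)\ge1/2$, it follows that $y$ is $(2v/9)$-Lipschitz.

Thus $0\le Z\le v$, every path of $Z$ is $(1-\varepsilon)v$-Lipschitz, and $Z$ vanishes outside an event of probability at most $2p\mathcal N$. The field $\xi$ separates points because $\mu$ has full support.

**2. Admissibility.** Let $V$ range over the variables $\xi(t)$ and $(\xi(s)-\xi(t))/d(s,t)$. They are symmetric and bounded by $v$. For $x>0$ put
$$\varrho(x)=\sup_V\frac{{\bf E}(\cosh xV-1)}{e^{\phi(x)}-1}.$$
We show that, for large $u$,
$$\sup_{x>0}\varrho(x)\le1-\varepsilon/2, \tag{4.2}$$
which implies (1.1).

For fixed $\Lambda$ and $x\le\Lambda$, the numerator is at most $2p\mathcal Nx^2v^2e^{\Lambda v}$. By (2.1) and $\phi^*(v)/v\to\infty$,
$$\sup_{0<x\le\Lambda}\varrho(x)\to0. \tag{4.3}$$

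For larger $x$ we use $\cosh y-1\le e^{|y|}/2$. If $V$ is a normalized increment, the numerator is at most
$$p\mathcal Ne^{(1-\varepsilon)xv}\le p\mathcal Ne^{\phi^*((1-\varepsilon)v)+\phi(x)}\le\mathcal Ne^{-\varepsilon\phi^*(v)}e^{\phi(x)}=o(1)\,e^{\phi(x)} .$$
If $V=\xi(t)$, write $x=\vartheta\lambda$. Outcomes with $Z(t)=0$ contribute nothing, so the numerator is at most
$$pe^{xv}\Big[\varepsilon+(1-3\varepsilon)\mathcal N\int e^{-\vartheta rd(t,\tau)}\mu(d\tau)\Big]. \tag{4.4}$$

For $\vartheta\ge1$, the bracket is at most $1-\varepsilon$ by (4.1), and $pe^{xv}\le e^{\phi(x)}$.

For $\vartheta<1$, Jensen's inequality and (4.1) bound the bracket by $(1-\varepsilon)\mathcal N^{1-\vartheta}$. By (2.3), the expression (4.4) is then at most
$$(1-\varepsilon)e^{\phi(x)}\exp\Big((1-\vartheta)\log\mathcal N-\frac b2\pi(1-\vartheta)^2\Big)\le(1-\varepsilon)e^{\phi(x)}\exp\frac{(\log\mathcal N)^2}{2b\pi}.$$
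The last factor tends to one.

In all cases the numerator is at most $(1-\varepsilon+o(1))e^{\phi(x)}$, uniformly in $x$. Choose $\Lambda$ with $e^{-\phi(\Lambda)}\le\varepsilon/4$. This gives (4.2) for $x>\Lambda$, and (4.3) gives it for $x\le\Lambda$.

**3. Conclusion.** On $E_1\cap\{\zeta=1\}$ we have $\xi(\tau)>u$. Lemma 2.1 yields
$$W_1(u)\ge(1-3\varepsilon)p\mathcal N\ge(1-3\varepsilon)e^{-\varepsilon}\,\mathcal N\big((1-\varepsilon)\pi(u)\big)e^{-\phi^*(u)}.$$
Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎

## 5. The finite-dimensional case.

Let $T\subset\mathbb R^m$ be a convex body of volume $|T|$, with $d(s,t)=|s-t|^\beta$ and $0<\beta\le1$. Its metric dimension is $\kappa=m/\beta$. Let $\omega_m$ be the volume of the Euclidean unit ball.

**Theorem 5.1.** *Assume (2.1).*

**(a)** *As $u\to\infty$,*
$$W_1(u)\sim Q_1(u)\sim\frac{|T|}{\omega_m\Gamma(1+\kappa)}\,\pi(u)^\kappa e^{-\phi^*(u)}.$$

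**(b)** *There is a single admissible field $\xi$ with $\limsup_{u\to\infty}{\bf P}(\max_T\xi>u)/Q_1(u)=1$.*

**(c)** *If $\phi(\lambda)=\lambda^2/2$, then for all $n\ge1$ and $u\ge1$,*
$$W_n(u)\le Q_n(u)\le C(T,\beta)\Big(u+\frac{u^2}{\sqrt n}\Big)^\kappa e^{-u^2/2}.$$

**Proof. (a)** Put $J_r=\int_{\mathbb R^m}e^{-r|x|^\beta}dx=\omega_m\Gamma(1+\kappa)r^{-\kappa}$. The uniform measure on $T$, used in the second expression of (3.1), gives $\mathcal N(r)\ge|T|/J_r$.

In the first expression, use the image of the uniform measure on the Euclidean $\eta$-neighbourhood $T^\eta$ under the nearest point projection onto $T$. This projection does not increase distances to points of $T$. Hence $\mathcal N(r)\le(1+o(1))|T^\eta|/J_r$ as $r\to\infty$. Letting $\eta\to0$, we get $\mathcal N(r)\sim|T|/J_r$, and Theorem 4.1 applies.

**(b)** Take the fields of Section 4.B with parameters $\varepsilon_j\to0$ and $u_j\to\infty$. Let $\varrho_j$ be the corresponding ratios. Each $\varrho_j(x)$ tends to zero as $x\to\infty$, since the variables $V$ are uniformly bounded and $\phi$ is superlinear.

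Choose the $u_j$ inductively. Suppose that $\sup_x\sum_{i<j}\varrho_i(x)<1$, and take $\Lambda$ beyond which this sum is below $\varepsilon_j/4$. By (4.2) and (4.3), a large $u_j$ gives $\sup_x\sum_{i\le j}\varrho_i(x)<1$. We may also require that the $j$-th field vanish outside an event of probability at most $2^{-j}$.

Place the fields on disjoint events and add them. The quantities ${\bf E}(\cosh xV-1)$ add, so the sum is admissible. By (a) and step 3 of Section 4.B, it attains the limit along $u_j$.

**(c)** Put $\delta=1/\psi(1)=(u+u^2/\sqrt n)^{-1}$. Cover $T$ by $C\delta^{-\kappa}$ balls $A=B(t_0,\delta)$. For each of them, let $\mu$ be uniform on $B(t_0,3\delta)$. Then
$$\ell_\mu(t,\varepsilon)\le C+\kappa\log(2\delta/\varepsilon),\qquad t\in A,\quad\varepsilon\le2\delta .$$
Since $\psi(y)\le\psi(1)\sqrt y$, Lemma 3.2 with diameter $2\delta$ and $z=1$ gives ${\bf P}(\max_AS_n\ge u)\le Ce^{-u^2/2}$. Sum over the balls. ∎

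**Remark 5.1.** In the subgaussian case, the factor $u^{2\kappa}$ of (1.4) is therefore necessary for one observation. For a sample it can be replaced by $u^\kappa$ throughout the zone $u\le\sqrt n$. We do not claim that the power factor in (c) is exact for every $n$.

## 6. The case of a subgaussian sample.

Let $\phi(\lambda)=\lambda^2/2$, and let $(T,d)$ be any compact metric space. Recall that $\psi(y)=u\sqrt y+u^2\sqrt{\min(y/n,1)}$. Define
$$M_n(u)=\inf_{\mu,\ \delta>0}\ \sup_{t\in T}\Big[\ell_\mu(t,\delta)+\int_0^\delta\psi(\ell_\mu(t,\varepsilon))\,d\varepsilon\Big]. \tag{6.1}$$
The term $u\sqrt y$ in $\psi$ gives the usual Fernique–Talagrand integral. The other term measures the additional oscillation that non-Gaussian summands can have on the event of a large deviation.

**Theorem 6.1.** *There are absolute constants $c,C>0$ such that, for every compact metric space and all $n\ge1$, $u\ge1$,*
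$$\frac cu\exp\Big(-\frac{u^2}2+c\,(M_n(u)\wedge u^2)\Big)\le W_n(u)\le Q_n(u)\le C\exp\Big(-\frac{u^2}2+C\,(M_n(u)\wedge u^2)\Big).$$

**Proof.**

**A. Upper bound.**

We may assume that $M_n(u)\le u^2$. Put $z=1+M_n(u)$ and $\delta=z/\psi(z)$. Choose $\mu$ and $\delta_0$ for which the supremum in (6.1) is at most $z$.

If $\delta\le\delta_0$, then $\delta\psi(\ell_\mu(t,\delta))\le z=\delta\psi(z)$, so $\ell_\mu(t,\delta)\le z$. Thus in every case $\ell_\mu(t,\varepsilon)\le z$ for $\varepsilon\ge\delta\wedge\delta_0$. It follows that
$$\int_0^{4\delta}\psi(\ell_\mu(t,\varepsilon))\,d\varepsilon\le5z .$$
Moreover, every ball of radius $\delta$ has mass at least $e^{-z}$. A maximal family of disjoint such balls shows that
$$H\big(2z/\psi(z)\big)\le z,\qquad z=1+M_n(u). \tag{6.2}$$
The argument for (6.2) needs only that $M_n(u)$ be finite.

Cover $T$ by at most $e^z$ balls of radius $2\delta$, and apply Lemma 3.2 to each of them. This gives $Q_n(u)\le\exp(-u^2/2+Cz)$.

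**B. Lower bound.**

Now put $z=(M_n(u)\wedge u^2)/6$ and $\delta=z/\psi(z)$, and recall that $w=u/\sqrt n$. Assume first that $z$ exceeds a sufficiently large absolute constant.

**1. Three alternatives.** In (6.1), use the average of three measures: the uniform measure on a minimal $\delta$-net, and nearly optimal measures for $I_\infty=I_\infty(\delta)$ and $I_n=I_n(\delta)$. We obtain
$$6z\le M_n(u)\le H(\delta)+uI_\infty+uwI_n+\log3+\delta\psi(\log3).$$
The last two terms total at most $2z$. So one of $H(\delta)$, $uI_\infty$ and $uwI_n$ exceeds $z$.

If $H(\delta)>z$, there are at least $e^z$ points with mutual distances greater than $\delta$. The balls of radius $\delta/2$ around them are disjoint. Consequently
$$I_k(\delta)\ge\tfrac12\delta\sqrt{k\wedge z}\qquad\text{if }H(\delta)>z. \tag{6.3}$$
Thus $uI_\infty+uwI_n\ge z/2$ in every case. We claim that one of the following holds:

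* **(i)** $I_\infty\ge z/(4u)$ and $\delta\le\sqrt z/u$;
* **(ii)** $I_n\ge z/(4uw)$ and $\delta\le\sqrt z/(uw)$;
* **(iii)** $z>n$, $H(\delta)>z$ and $z/2\le u^2\delta\le z$.

The inequality $\delta\le\sqrt z/u$ always holds. So if (i) fails, then $uI_\infty<z/4$. For $z\le n$ this gives (ii).

For $z>n$ we have $z=\delta u\sqrt z+\delta u^2$. Hence $uwI_n\le u^2\delta\le z$, which forces $H(\delta)>z$. Then (6.3) gives $\delta u\sqrt z<z/2$, and (iii) follows.

**2. A perturbation.** We construct a continuous centered Gaussian field $G$ and an independent simple field $Y$ with the following properties. For absolute constants $c_1,C_1$,
$$\|G(s)-G(t)\|\le d(s,t),\qquad\|G(t)\|+w\|Y(t)\|\le C_1\sqrt z/u, \tag{6.4}$$
and, for independent copies $Y_i$ of $Y$ and each integer $k\in[n/2,n]$,
$${\bf P}\Big(\max_T\Big[G+\frac w{\sqrt n}\sum_{i\le k}Y_i\Big]\ge\frac{c_1z}u\Big)\ge\frac12 . \tag{6.5}$$

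*Case (i).* Put $Y=0$, and take for $G$ the Gaussian field supplied by Lemma 3.1 with $k=\infty$. Then $\|G(t)\|\le\delta\le\sqrt z/u$. Since $z$ is large, ${\bf E}\max G\ge cz/u$. The variance of $\max G$ is at most $\delta^2$, by the Gaussian Poincaré inequality. Chebyshev's inequality gives (6.5).

*Case (ii).* Put $G=0$. Lemma 3.1 gives a simple field with $|Y|\le\delta$ and ${\bf E}\max\Sigma_nY\ge cz/(uw)$. The expected maximum of $\sum_{i\le k}Y_i$ is nondecreasing and subadditive in $k$. So the maximum in (6.5) has mean at least $cz/(2u)$. By the Efron–Stein inequality its variance is at most $w^2\delta^2\le z/u^2$. Again (6.5) follows.

*Case (iii).* Put $G=0$. Take at least $e^z$ points $t_j$ with mutual distances greater than $\delta$, and let
$$Y(t)=\sum_j\beta_j\,\big(\delta/2-d(t,t_j)\big)_+ .$$
The $\beta_j$ are independent, equal to each of $\pm1$ with probability $e^{-z/n}<1/2$, and zero otherwise. This field is simple, and at most one term is nonzero at any point.

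Since ${\bf P}(|\beta_j|>y)\le2e^{-y^2z/n}$, we have $w\|Y(t)\|\le Cw\delta\sqrt{n/z}\le C\sqrt z/u$. With probability at least $1-1/e$, there is an index $j$ for which $\beta_j=1$ in all $n$ copies. At that point $t_j$, the expression in (6.5) equals $wk\delta/(2\sqrt n)\ge u\delta/4\ge z/(8u)$.

Finally, in each case add to $G$ the independent Gaussian field $\eta\sum_j2^{-j}g'_j\,d(\cdot,s_j)$. Here $(s_j)$ is dense in $T$, the $g'_j$ are independent standard normal variables, and $\eta>0$ is small. This field separates points. After the addition, (6.4) holds with doubled right sides. By symmetry of the added field at the former maximizer, (6.5) holds with $1/4$ in place of $1/2$.

**3. The model.** Let $g$ be standard normal and independent of $G$ and $Y$. For a small absolute constant $\varepsilon>0$, put
$$\xi(t)=a(t)g+\varepsilon\big[G(t)+w\,{\bf 1}\{g\ge w/2\}\,Y(t)\big]. \tag{6.6}$$
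Given $g$, the second summand has subgaussian norm at most $\rho=2C_1\varepsilon\sqrt z/u$. Since $z\le u^2$, we may assume that $\rho^2\le1/8$.

We choose $a(t)>0$ so that (2.4) holds with $\sigma=2w/(1-\rho^2)$. Shifting the normal variable, we can write (2.4) as
$$\frac{\sigma^2a^2}2+J(a,t)=\frac{\sigma^2(1-\rho^2)}2, \tag{6.7}$$
where
$$J(a,t)=\frac{\sigma^2\varepsilon^2}2{\bf Var}\,G(t)+\log{\bf E}\exp\big(\sigma\varepsilon w\,{\bf 1}\{g+\sigma a\ge w/2\}\,Y(t)\big).$$
The function $J$ is continuous in $a$, and it is nondecreasing in $a$ because $Y(t)$ is centered. Also $0\le J\le\sigma^2\rho^2/2$. Therefore (6.7) has a unique positive solution, and
$$1-2\rho^2\le a(t)^2\le1-\rho^2 .$$
Conditioning on $g$ gives $\|\xi(t)\|^2\le a(t)^2+\rho^2\le1$.

By (6.4), the Lipschitz property of $Y$ and the inequality $w\le\sigma/2$,
$$|J(a,s)-J(a,t)|\le C\varepsilon\sigma^2d(s,t).$$
Together with (6.7) and the monotonicity of $J$, this gives $|a(s)-a(t)|\le C\varepsilon d(s,t)$.

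The variable $w{\bf 1}\{g\ge w/2\}(Y(s)-Y(t))$ is symmetric, and its modulus is at most $2|g|d(s,t)$. So its subgaussian norm is at most $2d(s,t)$, however large $w$ is. By the triangle inequality,
$$\|\xi(s)-\xi(t)\|\le C\varepsilon d(s,t)\le d(s,t)$$
for small $\varepsilon$. Thus $\xi$ satisfies all the conditions of Lemma 2.1.

**4. The deviation.** Let $g_i$ be the copies of $g$ in the sample, with mean $\bar g$, and put $\gamma=\sqrt n\,\bar g$. Let
$$x=\frac{u-\varepsilon c_1z/u}{\sqrt{1-2\rho^2}} .$$
For small $\varepsilon$ we have $x\ge u/2$ and
$$x^2\le(u^2-\varepsilon c_1z)(1+4\rho^2)\le u^2-\varepsilon c_1z+16C_1^2\varepsilon^2z\le u^2-\varepsilon c_1z/2 . \tag{6.8}$$

The vector $(g_i-\bar g)$ is symmetric and independent of $\gamma$. With probability at least $1/2$, at least half of its coordinates are nonnegative. If also $\gamma>x$, then $\bar g>w/2$, so at least $n/2$ of the indicators in the copies of (6.6) equal one.

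Condition on all the $g_i$ and apply (6.5). With conditional probability at least $1/4$,
$$\max_TS_n\ge\sqrt{1-2\rho^2}\,\gamma+\varepsilon c_1z/u>u .$$
By Lemma 2.1 and (6.8),
$$W_n(u)\ge\frac18\,{\bf P}(\gamma>x)\ge\frac cu\exp\Big(-\frac{u^2}2+\frac{\varepsilon c_1z}4\Big).$$

It remains to treat the case in which $M_n(u)\wedge u^2$ is bounded by an absolute constant. Repeat steps 3 and 4 with $z=1$, $c_1=0$ and $Y=0$, keeping only the small separating field in $G$. Now $x^2\le u^2+C$, so $W_n(u)\ge cu^{-1}e^{-u^2/2}$, which suffices. ∎

## 7. Some examples.

Throughout this section $\phi(\lambda)=\lambda^2/2$.

**Example 7.1.** Power entropy.

Suppose that $H(\varepsilon)\asymp\varepsilon^{-\alpha}$ as $\varepsilon\to0$, where $0<\alpha<2$. Then, for $u\ge u_0(T,d)$ and uniformly in $n$,
$$\log W_n(u)+\frac{u^2}2\ \asymp\ \begin{cases}u^{2\alpha/(2+\alpha)},& u\le\sqrt n,\\[2pt](u^4/n)^{\alpha/(2+\alpha)},&\sqrt n\le u\le n^{(1+\alpha)/(2\alpha)},\\[2pt]u^{2\alpha/(1+\alpha)},& u\ge n^{(1+\alpha)/(2\alpha)}.\end{cases} \tag{7.1}$$
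The same holds for $Q_n$.

To prove this, let $z_*\ge1$ solve $\psi(z)=z^{1+1/\alpha}$. Solving this equation up to constants shows that $z_*$ has the order on the right of (7.1).

A mixture of the uniform measures on minimal $2^{-j}$-nets, with weights $2^{-j}$, satisfies $\ell_\mu(t,\varepsilon)\le C\varepsilon^{-\alpha}$ for $\varepsilon\le1$. Take $\delta=z_*^{-1/\alpha}$ in (6.1). Since $\psi(Ky)\le\sqrt K\psi(y)$ and $\alpha<2$,
$$M_n(u)\le C(z_*+\delta\psi(z_*))=2Cz_* .$$
Conversely, (6.2) gives $\psi(z)/z\le Cz^{1/\alpha}$ for $z=1+M_n(u)$. Since $\psi(z)/z$ decreases, this forces $z\ge cz_*$. Now Theorem 6.1 gives (7.1).

For $\alpha<1$, the estimate (1.2) gives the third expression in (7.1) for all $n$. Its second term thus has the best possible order in the third zone, and (7.1) gives the full possible improvement in the other two. For $1\le\alpha<2$, the estimate (1.2) is infinite.

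**Example 7.2.** Borell's inequality.

A bounded centered Gaussian field with variances at most one satisfies ${\bf P}(\sup\xi\ge K+u)\le e^{-u^2/2}$ for a finite $K$ and all $u>0$ [15]. For the class (1.1), the following are equivalent:

* there is $K<\infty$ such that $Q_1(K+u)\le e^{-u^2/2}$ for all $u\ge1$;
* the same statement holds for $W_1$;
* $H(\varepsilon)=O(1/\varepsilon)$ as $\varepsilon\to0$.

The first statement implies the second by Lemma 2.1.

Assume the second. The lower bound of Theorem 6.1 gives $z=1+M_1(u)\le Cu$ for large $u$. For $n=1$ we have $\psi(z)\ge u^2$. So (6.2) yields $H(2C/u)\le Cu$, which is the third statement.

Assume the third. The upper estimate of Example 7.1 with $\alpha=1$ gives $M_1(u)\le Cu$. Hence $Q_1(u)\le\exp(-u^2/2+C'u)$ for $u\ge1$, and the first statement holds with $K=2C'$.

**Remark 7.1.** In [1], the natural function is an exact supremum of cumulant functions, while (1.1) treats $\phi$ as a majorant. In the subgaussian case, adjoin to our model one more parameter value whose contrast is an independent normal variable with variance $\sigma^2$ and mean $-\sigma^2/2$. The natural function then equals $\sigma^2\lambda^2/2$ exactly. The level is preserved, the covering numbers grow by at most one, and the deviation probability does not decrease.

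**Remark 7.2.** The extremal models depend on $n$ and $u$. They limit every bound stated in terms of $\phi$, $d$ and the level alone. A particular family, with additional structure, may have smaller deviations.
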